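# On the cost of exact sampling from estimated log-densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the logarithm of an unnormalized density is available only through independent unbiased estimates. Each estimate is a random function on the state space, drawn from an unknown law on a known class. We ask how many estimates are needed, on average, to produce one exact draw from the density. For every separable class satisfying an envelope condition, the minimax answer lies between $W$ and $W+36\sqrt{V(W+V)}$, where $W$ is a mean width of the class and $V$ is a variance. A sampler that remains exact on a fixed enlargement of the class also needs $V/4$ estimates. In particular, $O(B+B^2)$ estimates with values in $[0,B]$ suffice, whatever the size of the state space, and this order cannot be improved in general. Also, random vectors with an unknown law on a set of Gaussian width $w$ and diameter $\delta$ can be turned into an exactly normal vector with the same mean and covariance $s^2I$, at a cost of order $w/s+\delta^2/s^2$. This order is optimal for every input law. Costs count estimates; the remaining computation is bounded only under further assumptions.

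## 1. Introduction

### 1.1. Exact sampling through estimated log-densities

Many target distributions have a density proportional to $\exp\ell(\theta)$, where $\ell(\theta)=\mathbb E X(\theta)$ is an expectation that cannot be computed. The random function $X$ may be the rescaled log-likelihood of one randomly chosen observation, the loss incurred on one simulated data point, or a noisy energy. Inference without systematic error is then usually based on a nonnegative unbiased estimator of $\exp\ell(\theta)$, used inside a pseudo-marginal Markov chain [Andrieu and Roberts (2009)].

Jacob and Thiery (2015) proved that no such estimator can be built from arbitrary real-valued unbiased estimates, whereas one exists when the estimates have a known lower bound. They left aside multidimensional inputs, and they ended by asking about minimum cost. Their work suggests a quantitative question: how does our knowledge of the range of the estimates determine the price of exactness?

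We study this question for the most demanding form of exactness, which is to return one draw from the normalized target after finitely many estimates. Let $N^*$ be the least expected number of estimates that suffices for all input laws on a given class of functions. Under the regularity conditions of Section 2.1, we prove

$$W\le N^*\le W+36\sqrt{V(W+V)}. \tag{1.1}$$

Here $V$ is the largest variance of a difference of two possible estimates under a possible target. The width $W$ measures how far a possible estimate can fall below its own average at a point drawn from the target. No dimension, logarithmic factor or mixing assumption enters (1.1). When $V$ is small compared with $W$, the minimum cost is identified with its leading constant.

Section 1.2 reviews earlier constructions and Section 1.3 describes applications. Section 2 proves (1.1), together with a lower bound in terms of $V$. Section 3 treats particular classes, and Section 4 discusses the limits of the analysis.

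### 1.2. Designing exact samplers

Suppose that $0\le X\le B$. If $k$ is Poisson with mean $B$, then $\prod_{j\le k}(X_j(\theta)/B)$ lies in $[0,1]$ and has mean $\exp(\ell(\theta)-B)$. This is the Poisson estimator [Bhanot and Kennedy (1985), Beskos et al. (2006)]. Using it as an acceptance probability gives an exact rejection sampler, which also underlies the recent methods of Chen et al. (2026). That sampler evaluates each estimate at a single point, but it may need $e^B$ proposals.

On finite spaces, the problem belongs to the theory of Bernoulli factories [Keane and O'Brien (1994), Nacu and Peres (2005), Paes Leme and Schneider (2022)]. The closest result that we know is due to Dughmi et al. (2021). From $m$ coins with unknown means $p_1,\dots,p_m$, they select index $j$ with probability proportional to $\exp(Bp_j)$, using $O(B^4m^2\log(Bm))$ flips on average for large $B$. Our result gives $O(m(B+B^2))$ flips.

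On $\mathbb R^d$, Gopi, Lee and Liu (2022), Chen et al. (2026) and Ou and Wang (2026) study sampling from noisy pointwise evaluations, mainly under log-concavity. Their access to the estimates is weaker than ours, and their guarantees in the presence of noise allow an error in total variation.

Several ideas below are borrowed. The width bound is a quantitative form of the coupling of Jacob and Thiery (2015). The variance bound is the sequential information inequality of Wald (1945); bounds of this kind were applied to Bernoulli factories by Huber (2016) and Mendo (2019). Averaging over rearrangements of the inputs appears in Nacu and Peres (2005) and Łatuszyński et al. (2011). The proof of Lemma 2.4 is in the spirit of the exponential Efron–Stein inequalities of Boucheron, Lugosi and Massart (2003).

### 1.3. Applications

Generalized Bayesian inference uses densities proportional to the exponential of minus a loss [Bissiri, Holmes and Walker (2016)]. When that loss is the expectation of a bounded simulated loss, Section 3.1 reduces exact sampling to the sampling of targets built from a few simulations. The reduction needs no normalizing constants.

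Other methods treat Monte Carlo noise as if it were normal with known variance. The penalty method of Ceperley and Dewing (1999) is exact under this assumption, and the tuning theory of pseudo-marginal algorithms uses it too [Doucet et al. (2015), Sherlock et al. (2015)]. Section 3.2 shows how to make the assumption true for any noise with known bounds. Approximate conversions between discrete and normal observations are used in statistical reductions [Ma and Wu (2015)], and Huber (2017) obtained an exactly known, nonnormal, error law for a scalar mean.

Section 3.3 treats convex losses and subsampling for large datasets [Bardenet, Doucet and Holmes (2017)].

## 2. Minimum cost of exact sampling schemes

### 2.1. Samplers, width and variance

Let $\Theta$ be a standard Borel space with a nonzero $\sigma$-finite measure $\lambda$. Let $\mathcal X$ be a nonempty class of real functions on $\Theta$, with a $\sigma$-field for which $(x,\theta)\mapsto x(\theta)$ is measurable. We call $\mathcal X$ *regular* if:

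- every $x\in\mathcal X$ is the pointwise limit of a sequence from a fixed countable subset $\mathcal X_0$;
- the envelope $\Gamma=\sup_x|x|$ is finite everywhere, and $\int(1+\Gamma^2)\exp(\sup_x x)\,d\lambda<\infty$.

For a probability measure $\mu$ on $\mathcal X$, write $\ell_\mu(\theta)=\int x(\theta)\mu(dx)$. These functions form a convex set $\mathcal K\supset\mathcal X$. Put

$$\Lambda(f)=\log\int e^f\,d\lambda,\qquad \pi_f(d\theta)=e^{f(\theta)-\Lambda(f)}\lambda(d\theta),$$

and write $\pi_f(g)=\int g\,d\pi_f$. By regularity, $\Lambda(f)$ and $\pi_f(\Gamma^2)$ are bounded over $f\in\mathcal K$. Regularity also justifies differentiation under the integral along segments of $\mathcal K$, and it allows the suprema over $\mathcal X$ below to be taken over $\mathcal X_0$.

**Definition 2.1.** A *sampler* consists of a stopping time $N\ge0$ for a sequence $(U,X_1,X_2,\dots)$, and an output $\vartheta\in\Theta$ that is a measurable function of $(U,X_1,\dots,X_N)$. Here $U$ is uniform on $(0,1)$ and independent of the inputs $X_j$. The sampler is *exact on $\mathcal X$* if, for every $\mu$ and independent inputs with law $\mu$, we have $N<\infty$ almost surely and $\vartheta\sim\pi_{\ell_\mu}$. The minimum cost $N^*(\mathcal X)$ is the infimum of $\sup_\mu\mathbb E_\mu N$ over exact samplers.

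This is the model of Jacob and Thiery (2015), with functions as inputs. An exact sampler provides nonnegative unbiased estimators $1_A(\vartheta)$ of all the probabilities $\pi_{\ell_\mu}(A)$ at once.

**Definition 2.2.** The *width* and the *variance* of $\mathcal X$ are

$$W=\sup_{f\in\mathcal K}\int\sup_{x\in\mathcal X}\{\pi_f(x)-x(\theta)\}\,\pi_f(d\theta),\qquad V=\sup_{f\in\mathcal K}\ \sup_{x,x'\in\mathcal X}\operatorname{Var}_{\pi_f}(x-x').$$

**Theorem 2.1.** *For every regular class $\mathcal X$,*

$$W\le N^*(\mathcal X)\le W+36\sqrt{V(W+V)}.$$

*If $\mathcal X^+$ is a regular class containing $f+(x-x')/2$ for all $f\in\mathcal K$ and $x,x'\in\mathcal X$, then $N^*(\mathcal X^+)\ge\max(W,V/4)$. Consequently,*

$$N^*(\mathcal X)/37\le W+V\le5N^*(\mathcal X^+).$$

When $\mathcal X=\mathcal K=-\mathcal X$, the enlargement is simply $2\mathcal X$. The lower bounds of Section 3 need no enlargement, but it cannot be dropped in general. To see this, take counting measure on $\{0,1\}$ and the functions $\theta\mapsto-t\theta$ for $0\le t\le B$. Then $V=B^2/4$. However, one can propose $\theta$ uniformly, always accept $0$, and accept $1$ by means of the Poisson estimator. This costs at most $B$.

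### 2.2. Lower bounds

For $f\in\mathcal K$, define

$$\omega_f(\theta)=\sup_{x\in\mathcal X}\{(f-x)(\theta)-\pi_f(f-x)\}.$$

This function is nonnegative because $f$ is an average of elements of $\mathcal X$. Since $f-\pi_f(f)$ has mean zero under $\pi_f$, we have $W=\sup_f\pi_f(\omega_f)$.

**Lemma 2.1.** *For any exact sampler, any $\mu$ with mean $\ell$, and any $\varepsilon\in(0,1)$,*

$$\mathbb E_\mu[(1-\varepsilon)^N\mid\vartheta]\le\exp\{-\varepsilon\,\omega_\ell(\vartheta)\}\quad\text{almost surely}. \tag{2.1}$$

*In particular, $\mathbb E_\mu N\ge\pi_\ell(\omega_\ell)$.*

*Proof.* Fix $x\in\mathcal X_0$. Replace each input by $x$, independently with probability $\varepsilon$, and keep the same $U$. The new inputs have mean $\ell'=\ell+\varepsilon(x-\ell)$. If none of the first $N$ inputs is replaced, the two runs return the same point. Hence, for every measurable $A$,

$$\pi_{\ell'}(A)\ge\mathbb E_\mu[(1-\varepsilon)^N1_A(\vartheta)].$$

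The left side of (2.1) is therefore at most $(d\pi_{\ell'}/d\pi_\ell)(\vartheta)$. By Jensen's inequality,

$$\frac{d\pi_{\ell'}}{d\pi_\ell}=\frac{e^{\varepsilon(x-\ell)}}{\pi_\ell(e^{\varepsilon(x-\ell)})}\le\exp\{\varepsilon(x-\ell)-\varepsilon\pi_\ell(x-\ell)\}.$$

Taking the infimum over $\mathcal X_0$ gives (2.1). Since $(1-\varepsilon)^N\ge1-\varepsilon N$, we obtain $\mathbb E_\mu N\ge\pi_\ell(1-e^{-\varepsilon\omega_\ell})/\varepsilon$. Now let $\varepsilon\to0$. ∎

**Lemma 2.2.** *For any exact sampler and any laws $\mu,\nu$ with $0<\mathrm{KL}(\mu\|\nu)<\infty$,*

$$\mathrm{KL}(\pi_{\ell_\mu}\|\pi_{\ell_\nu})\le\mathbb E_\mu N\cdot\mathrm{KL}(\mu\|\nu). \tag{2.2}$$

*If $\mu$ is uniform on two functions $x,x'$, then $\mathbb E_\mu N\ge\operatorname{Var}_{\pi_{\ell_\mu}}(x-x')/4$.*

*Proof.* By the chain rule, the divergence between the two laws of $(U,X_1,\dots,X_N)$ equals $\sum_{n\ge1}\mathbb P_\mu(N\ge n)\mathrm{KL}(\mu\|\nu)$. Passing to the output cannot increase it, which proves (2.2).

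For the second claim, let $\nu$ give masses $1/2+t$ and $1/2-t$ to $x$ and $x'$. As $t\to0$, we have $\mathrm{KL}(\mu\|\nu)=2t^2+o(t^2)$, while the left side of (2.2) is $t^2\operatorname{Var}_{\pi_{\ell_\mu}}(x-x')/2+o(t^2)$. ∎

### 2.3. Correcting the plug-in sampler

We first describe the construction informally. A natural approximation is to average $M$ inputs into a function $b$ and draw from $\pi_b$. It has two sources of bias: $e^{b(\theta)}$ overestimates $e^{\ell(\theta)}$ on average, and the normalizing constant $e^{\Lambda(b)}$ is random.

Lemma 2.3 removes the first bias by a rejection step. To remove the second, we would like to reweight the inputs by $e^{\Lambda(b)}$, but this weight is too variable for rejection. We use two further averages to cancel its constant and linear parts. Lemma 2.4 shows that the remaining weight, averaged over rearrangements of the inputs, is close to one for *every* possible sample. The reweighting can thus be done by rearranging the inputs, with very little rejection.

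**Lemma 2.3.** *Let $Y_1,Y_2,\dots$ be independent copies of a nonnegative integrable variable. Given $Y_1$, draw $k$ from the Poisson law with mean $Y_1$. Pass if $k=0$, and otherwise pass with probability*

$$\frac{k\,Y_1\cdots Y_k}{Y_1^k+\dots+Y_k^k}.$$

*This test uses $(k-1)^+$ copies besides $Y_1$, and*

$$\mathbb E[e^{Y_1}1_{\mathrm{pass}}]=\exp(\mathbb EY_1).$$

*Proof.* The ratio is at most one by the inequality between arithmetic and geometric means. With the convention $0/0=0$, the expectation equals

$$1+\sum_{k\ge1}\frac1{k!}\,\mathbb E\Big[\frac{kY_1^k}{Y_1^k+\dots+Y_k^k}\,Y_1\cdots Y_k\Big].$$

By exchangeability, the $k$th expectation is $\mathbb E[Y_1\cdots Y_k]=(\mathbb EY_1)^k$. ∎

We need some elementary bounds. Let $\mathcal D=\mathcal K-\mathcal K$. Convexity of the variance gives $\operatorname{Var}_{\pi_f}(z)\le V$ for $f\in\mathcal K$ and $z\in\mathcal D$. Along the segment from $f$ to $g$, the derivative of the mean of $z$ is the covariance of $z$ and $g-f$, and the second derivative of $\Lambda$ is the variance of $g-f$. Thus, if $f,g\in\mathcal K$, $g-f\in t\mathcal D$ with $t\ge0$, and $z\in\mathcal D$, then

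$$|\pi_g(z)-\pi_f(z)|\le tV, \tag{2.3}$$

$$0\le\Lambda(g)-\Lambda(f)-\pi_f(g-f)\le t^2V/2. \tag{2.4}$$

Let $a$ be the average of $M$ independent inputs with mean $\ell$. Pass from $\ell$ to $a$ by inserting the inputs one at a time, and apply (2.4) with $t=1/M$. The linear terms have mean zero, so

$$\mathbb E\Lambda(a)-\Lambda(\ell)\le V/(2M). \tag{2.5}$$

Now fix $M$ triples of elements of $\mathcal X$. An *arrangement* $\sigma=(\sigma_1,\dots,\sigma_M)$ puts the $i$th triple in an order $(a_i,b_i,c_i)$, so there are $6^M$ arrangements. Let $a,b,c$ be the averages of the $a_i$, the $b_i$ and the $c_i$, and set

$$F=F_\sigma=\Lambda(b)-\Lambda(a)-\pi_c(b-a).$$

**Lemma 2.4.** *If $\beta=V/M\le1/8$, then for every choice of the triples,*

$$6^{-M}\sum_\sigma e^{F_\sigma}\le e^{10\beta^2}.$$

*Proof.* In this proof, expectations refer to a uniformly distributed $\sigma$. Let $\mathcal F_0$ record which member of each triple is $c_i$, and let $\mathcal F_k$ record in addition $\sigma_1,\dots,\sigma_k$. Exchanging $a_i$ and $b_i$ in every triple changes the sign of $F$. Hence $\mathbb E[F\mid\mathcal F_0]=0$.

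Let $F^{(k)}$ be the value obtained by exchanging $a_k$ and $b_k$ only, and put $\Delta_k=(F-F^{(k)})/2$. The martingale differences of $F$ are $\xi_k=\mathbb E[\Delta_k\mid\mathcal F_k]$, so that $F=\sum_k\xi_k$.

Set $\phi_k=\mathbb E[e^{2\xi_k}\mid\mathcal F_{k-1}]$. The product $\prod_k(e^{2\xi_k}/\phi_k)$ has mean one, and the Cauchy–Schwarz inequality gives $(\mathbb Ee^F)^2\le\mathbb E\prod_k\phi_k$. The inequality $e^u\le u+e^{u^2}$ gives $\phi_k\le\mathbb E[e^{4\xi_k^2}\mid\mathcal F_{k-1}]$. By Hölder's inequality and the conditional Jensen inequality,

$$(\mathbb Ee^F)^2\le\max_k\mathbb E\phi_k^M\le\max_k\mathbb E\exp(4M\Delta_k^2). \tag{2.6}$$

Fix $k$ and put $z=b_k-a_k$. By the mean value theorem,

$$M\Delta_k=\tfrac12\pi_{a'}(z)+\tfrac12\pi_{b'}(z)-\pi_c(z),$$

where $a'$ and $b'$ are obtained from $a$ and $b$ by replacing their $k$th terms by points of the segment $[a_k,b_k]$. Let $\hat a$ and $\hat b$ be obtained by replacing those terms by $c_k$ instead, and define

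$$H=\tfrac12\pi_{\hat a}(z)+\tfrac12\pi_{\hat b}(z)-\pi_c(z).$$

By (2.3), $|M\Delta_k-H|\le\beta$.

Given $\sigma_k$, the function $z$ is fixed and $\hat a,\hat b,c$ have the same law. Therefore $H$ has conditional mean zero. By (2.3) again, changing any one of the other $\sigma_i$ changes $H$ by at most $2\beta$.

A centered function of independent variables with bounded differences $d_i$ has moment generating function at most $\exp(t^2\sum_id_i^2/8)$ [McDiarmid (1989)]. Thus $\mathbb Ee^{tH}\le\exp(t^2M\beta^2/2)$ for all real $t$. With an independent standard normal variable $G$,

$$\mathbb Ee^{8H^2/M}=\mathbb Ee^{4GH/\sqrt M}\le\mathbb Ee^{8\beta^2G^2}=(1-16\beta^2)^{-1/2}.$$

Finally, $4M\Delta_k^2\le8H^2/M+8\beta^2$. Hence (2.6) gives

$$\mathbb Ee^F\le e^{4\beta^2}(1-16\beta^2)^{-1/4}\le e^{10\beta^2},$$

where we used $-\log(1-u)\le4u/3$ on $[0,1/4]$. ∎

### 2.4. An exact sampler

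Choose a positive integer $M\ge8V$, and set $\beta=V/M$ and $C=e^{10\beta^2}$. Repeat the following round, with fresh inputs, until it returns a point.

1. Draw $M$ triples of inputs. Select the arrangement $\sigma$ with probability $6^{-M}e^{F_\sigma}/C$. With the remaining probability, abandon the round.
2. Draw $\theta$ from $\pi_b$.
3. Put
$$\rho=\inf_{x\in\mathcal X}\{x(\theta)-\pi_c(x)\},\qquad h(x)=\{x(\theta)-\pi_c(x)-\rho\}/M\ge0.$$
For each $i\le M$, run the test of Lemma 2.3 with $Y_1=h(b_i)$, obtaining the other copies by applying $h$ to fresh inputs. Return $\theta$ if all $M$ tests pass.

Step 1 is well defined by Lemma 2.4.

**Lemma 2.5.** *This sampler is exact, and for every $\mu$,*

$$\mathbb E_\mu N\le e^{2V/M}(W+V+3M).$$

*Proof.* Write $\ell=\ell_\mu$. The inputs are exchangeable. On the event that step 1 is completed, the rearranged inputs therefore have the subprobability law $C^{-1}e^F\mu^{\otimes3M}$. After step 2, their joint density with $\theta$, relative to $\mu^{\otimes3M}\otimes\lambda$, is

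$$C^{-1}e^{F+b(\theta)-\Lambda(b)}=C^{-1}\exp\{\pi_c(a)-\Lambda(a)+\rho\}\prod_{i=1}^Me^{h(b_i)}. \tag{2.7}$$

Both $\rho$ and $h$ depend only on $(c,\theta)$. Multiply (2.7) by the probability of passing the tests and integrate out the $b_i$. By Lemma 2.3, the product is replaced by

$$\exp\Big(M\int h\,d\mu\Big)=\exp\{\ell(\theta)-\pi_c(\ell)-\rho\}.$$

The output of one round thus has the subprobability law $(\gamma/C)\pi_\ell$, where

$$\gamma=\mathbb E\exp\{\Lambda(\ell)-\Lambda(a)+\pi_c(a-\ell)\},$$

and $a,c$ are now independent averages of $M$ inputs. Since $\gamma$ is a positive constant, the sampler is exact.

Independence gives $\mathbb E\pi_c(a-\ell)=0$. By Jensen's inequality and (2.5), $\gamma\ge e^{-\beta/2}$. A round therefore succeeds with probability at least $e^{-\beta/2-10\beta^2}\ge e^{-2\beta}$.

Given steps 1 and 2, the expected number of inputs used in step 3 is at most

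$$\sum_ih(b_i)=\sup_x\{(b-x)(\theta)-\pi_c(b-x)\}\le\omega_b(\theta)+V,$$

by (2.3) with $t=1$. Since $\theta$ is drawn from $\pi_b$, this has mean at most $W+V$. A round uses at most $3M+W+V$ inputs on average, and Wald's identity gives the bound. ∎

*Proof of Theorem 2.1.* Lemma 2.1 gives $N^*(\mathcal X)\ge W$. It also gives $N^*(\mathcal X^+)\ge W$, since $\mathcal X^+\supset\mathcal K$. Applying Lemma 2.2 to the two functions $f\pm(x-x')/2$ gives $N^*(\mathcal X^+)\ge V/4$.

For the upper bound, put $R=\sqrt{V(W+V)}\ge V$. Suppose first that $R\ge1$, and take $M=\lceil8R\rceil\le9R$. Then $2V/M\le V/(4R)\le1/4$. Since $e^u\le1+8u/7$ on $[0,1/4]$, Lemma 2.5 yields

$$\mathbb E_\mu N\le W+V+\tfrac27R+\tfrac97\cdot27R\le W+36R.$$

Suppose now that $R<1$. Fix $x_0\in\mathcal X$, set $a=c=x_0$ and $M=1$, and let $b$ be a single input. By (2.4), $0\le F\le V/2$. Replace step 1 by continuing with probability $e^{F-V/2}$. The computation of Lemma 2.5 applies with $C=e^{V/2}$, and now $\gamma\ge1$ by (2.4).

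Let $E$ be the event that step 1 is completed and the Poisson variable $k$ of the test is zero. On $E$, the factor $e^{h(b)}$ in (2.7) cancels. The joint law of $1_E$ and the point returned on $E$ therefore does not depend on $b$. We can generate them first, without any input. If $E$ fails, we draw $b$ and run the round conditionally on the complement of $E$.

A round now uses one input if it is abandoned at step 1, and $k$ inputs otherwise. Its mean cost is at most $V/2+W+V$. Since $V\le R<1$,

$$\mathbb E_\mu N\le e^{V/2}(W+3V/2)\le W+VW+3V\le W+4R.\qquad∎$$

The construction works equally with any upper bound in place of $V$. As written, step 1 involves $6^M$ terms. This can be avoided when the variance bound extends beyond $\mathcal K$.

**Lemma 2.6.** *Suppose that $\Lambda(f)<\infty$ and $\operatorname{Var}_{\pi_f}(x-x')\le V$ for all $x,x'\in\mathcal X$ and all $f$ in the affine hull of $\mathcal X$. If $M\ge20V$, then step 1 can be carried out, with $C=e^{5\beta}$, using $O(M)$ evaluations of $\Lambda$ and of means $\pi_f(g)$. A round then succeeds with probability at least $3/4$.*

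*Proof.* Let $p_i$ be the mean of the $i$th triple and $p$ the mean of the $p_i$. Define

$$D(f)=\Lambda(f)-\Lambda(p)-\pi_p(f-p),\qquad\Phi(u)=D(p+u)+D(p-2u).$$

The function $D$ is convex and nonnegative, and $a+b+c=3p$. Hence

$$F=D(b)-D(a)+(\pi_c-\pi_p)(a-b)\le D(b)+D(c+a-b)=\Phi(b-p).$$

In a direction $z=b_k-p_k$, the second derivative of $\Phi$ is at most $5V$. Since $\Phi\ge0$ along the whole line, it follows that $(\partial_z\Phi)^2\le10V\Phi$.

Let $u_k=M^{-1}\sum_{i\le k}(b_i-p_i)$. For uniform $\sigma_k$ and $0\le r\le2$, Taylor's formula and Hoeffding's lemma give

$$\mathbb E[e^{r\Phi(u_k)}\mid u_{k-1}]\le\exp\{(r+20V/M^2)\Phi(u_{k-1})+5V/M^2\}.$$

Thus $\Psi_k=\exp\{(2-k/M)\Phi(u_k)-5kV/M^2\}$ is a supermartingale with $\Psi_0=1$.

Choose $\sigma_1,\dots,\sigma_M$ in turn, with probabilities $\Psi_k/(6\Psi_{k-1})$, abandoning the round with the remaining probability. Then keep the result with probability $e^{F-\Phi(u_M)}$. Each arrangement is selected with probability $6^{-M}e^{F-5\beta}$. As in Lemma 2.5, the round succeeds with probability at least $e^{-11\beta/2}\ge3/4$. ∎

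## 3. Cost for particular classes

### 3.1. Case of bounded estimates

**Theorem 3.1.** *Let $\lambda$ be a probability measure and $\mathcal X$ a regular class of functions with values in $[0,B]$, where $B>0$.*

*(i) We have $N^*(\mathcal X)\le19B+36B^2$. If $\mathcal X$ contains $B1_A$ and $B1_{A^c}$, where $\lambda(A)=q$, then $N^*(\mathcal X)\ge q(1-q)\max(2B,B^2)$.*

*(ii) Suppose that one can draw exactly from $\pi_f$ whenever $f$ is a given convex combination of inputs. Then there is an exact sampler that uses, on average, $O(1+B^2)$ inputs, $O(1+B^2)$ such draws and $O(1+B^4)$ further pointwise evaluations of inputs. It computes no integral or normalizing constant, and the implied constants are universal.*

*Proof.* (i) We have $W\le B$ and $V\le B^2$, so Theorem 2.1 gives the upper bound. For the lower bound, take $\mu$ uniform on the two stated functions. The target is then $\lambda$, and Lemmas 2.1 and 2.2 give $2Bq(1-q)$ and $B^2q(1-q)$, respectively.

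(ii) We center the inputs at a second sampled point instead of at their means under $\pi_c$. Put $M=\lceil9B^2\rceil+1$ and $\tau=3B/M$, so that $\tau\le1/2$ and $M\tau^2\le1$.

A round starts with $M$ pairs of inputs $(x_i,x_i')$. Let $p$ be their overall mean and $v_i=(x_i-x_i')/(2M)$. Signs $\zeta_i=\pm1$ order the pairs as $(a_i,b_i)$, with $b_i=x_i$ when $\zeta_i=1$. The two averages are $a=p-u$ and $b=p+u$, where $u=\sum_i\zeta_iv_i$.

Draw $\theta,\theta'$ independently from $\pi_p$, and put

$$t_i=v_i(\theta)-3v_i(\theta')+2\pi_p(v_i).$$

Replacing $\pi_p(v_i)$ by the value of $v_i$ at a fresh draw from $\pi_p$ gives an unbiased estimate of $t_i$ in $[-\tau,\tau]$. For each $i$, take independent such estimates $T_0,\dots,T_J$, where $\mathbb P(J=j)$ is proportional to $\tau^j/j!$ for $j\ge2$. Select $\zeta_i=\zeta$ with probability

$$\frac{1+\zeta T_0+(e^\tau-1-\tau)\prod_{j=1}^J(\zeta T_j/\tau)}{2(e^\tau-\tau)},$$

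and otherwise abandon the round. The numerator is at least $2-e^\tau>0$, and its mean is $e^{\zeta t_i}$. The two probabilities sum to at most one.

Next, continue with probability $e^{-2D}$, where

$$2D=2\{\Lambda(a)-\Lambda(p)+\pi_p(u)\}=\int_0^12(1-t)\operatorname{Var}_{\pi_{p-tu}}(u)\,dt.$$

To do so, run a Poisson number of trials with mean $B^2/2$. In each trial, draw $t$ with density $2(1-t)$, draw $\eta,\eta'$ independently from $\pi_{p-tu}$, and abandon the round with probability $(u(\eta)-u(\eta'))^2/B^2$. This is a probability because $|u|\le B/2$.

Put $C=(e^\tau-\tau)^M\le e^{M\tau^2}\le e$. By exchangeability, the ordered inputs and $(\theta,\theta')$ now have the subprobability density

$$C^{-1}\exp\{b(\theta)-b(\theta')+2a(\theta')-2\Lambda(a)\}$$

relative to $\mu^{\otimes2M}\otimes\lambda^{\otimes2}$. Run the tests of step 3 with $h(x)=(x(\theta)-x(\theta')+B)/M$, and return $\theta$ if they all pass. By Lemma 2.3, integrating out the $b_i$ replaces $b$ by $\ell$. The output of the round has the law

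$$C^{-1}\,\mathbb E\exp\{\Lambda(\ell)+\Lambda(2a-\ell)-2\Lambda(a)\}\ \pi_\ell.$$

The exponent is nonnegative by convexity of $\Lambda$. The sampler is therefore exact, and each round succeeds with probability at least $1/e$. On average, a round uses at most $2M+2B$ inputs, $O(M+B^2)$ draws and $O(M(1+B^2))$ evaluations. ∎

When $\Theta$ has $m$ points, one input is one flip of each of $m$ coins, multiplied by $B$. This gives the bound announced in Section 1.2. Each draw in part (ii) takes $O(m)$ real operations and $u$ can be stored as a vector, so the expected running time is $O(m(1+B^2))$.

### 3.2. Case of linear estimates

Let $S\subset\mathbb R^d$ be a nonempty bounded Borel set with diameter $\delta$. Its Gaussian width is $w=\mathbb E\sup_{x\in S}\langle x,G\rangle$, where $G$ is standard normal in $\mathbb R^d$.

**Theorem 3.2.** *Let $s>0$. There is an algorithm that, from independent copies of any $S$-valued random vector $X$, returns a vector with law exactly $\mathcal N(\mathbb EX,s^2I_d)$, and satisfies*

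$$\mathbb EN\le\frac ws+36\,\frac\delta s\sqrt{\frac ws+\frac{\delta^2}{s^2}}.$$

*Any algorithm that is exact for all laws on $S$ satisfies, under every such law,*

$$\mathbb EN\ge\max\Big(\frac ws,\ \frac{\delta^2}{23s^2}\Big).$$

*Proof.* By scaling, assume $s=1$. Take $\lambda=\mathcal N(0,I_d)$ and identify $x\in S$ with $\theta\mapsto\langle x,\theta\rangle$. This class is regular, and $\pi_f=\mathcal N(f,I_d)$. We have $V=\delta^2$, and $\pi_f(\omega_f)=w$ for every $f$. Theorem 2.1 gives the upper bound, and Lemma 2.1 gives $\mathbb E_\mu N\ge w$.

For $x\in S$, let $\nu$ be the equal mixture of $\mu$ and the point mass at $x$. Then $\mathrm{KL}(\mu\|\nu)\le\log2$, while the divergence between the two outputs is $|x-\mathbb EX|^2/8$. Since $\sup_x|x-\mathbb EX|\ge\delta/2$, inequality (2.2) gives $\mathbb E_\mu N\ge\delta^2/(32\log2)$. ∎

The minimum cost is thus asymptotic to $w/s$ whenever $\delta^2/(sw)\to0$. For the unit ball and fixed $s$, it is $(1+o(1))\sqrt d/s$ as $d\to\infty$. For categorical observations with $d\ge2$ values, its order is $\sqrt{\log d}/s+1/s^2$.

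Lemma 2.6 applies here, with $\Lambda(f)=|f|^2/2$. The resulting sampler uses $O(1+w/s+\delta^2/s^2)$ inputs on average. It takes $O(d)$ operations per input, plus one minimization of a linear function over $S$ per round.

In dimension one, if $Z$ is the output, then $\exp(Z-s^2/2)$ is an exactly lognormal unbiased estimator of $\exp(\mathbb EX)$. Its relative error has a law that does not depend on the input law.

As another example, consider the Langevin step $\mathcal N(\theta+h\nabla\log\pi(\theta),2hI_d)$, with unbiased gradient estimates in a known ball of radius $L$ [compare Welling and Teh (2011)]. This step can be drawn exactly from $O(L\sqrt{dh}+L^2h)$ estimates on average. The error due to gradient noise disappears, although the time discretization error remains.

### 3.3. Case of concave estimates

We use the Poincaré inequality of Brascamp and Lieb (1976): if $\pi\propto e^{-U}$ on $\mathbb R^d$ and $U$ is $\kappa$-strongly convex, then $\operatorname{Var}_\pi(g)\le\pi(|\nabla g|^2)/\kappa$.

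**Theorem 3.3.** *Let $\lambda=\mathcal N(0,I_d/\kappa)$, and let $\mathcal X$ be the class of concave $L$-Lipschitz functions on $\mathbb R^d$ vanishing at the origin. Up to universal constant factors,*

$$N^*(\mathcal X)\asymp L\sqrt{d/\kappa}+L^2/\kappa.$$

*Proof.* The class is separable for locally uniform convergence and has envelope $L|\theta|$, so it is regular. Every target is $\kappa$-strongly log-concave. Hence $V\le4L^2/\kappa$, and two independent draws from a target satisfy $\mathbb E|\theta-\theta'|^2\le2d/\kappa$. The latter bound gives $W\le L\sqrt{2d/\kappa}$, and Theorem 2.1 applies.

Conversely, take $\mu$ uniform on the two functions $\pm L\theta_1$, so that the target is $\lambda$. The class contains all linear functions of norm $L$. Lemma 2.1 therefore gives the lower bound $L\,\mathbb E|G|/\sqrt\kappa\ge L\sqrt{d/(2\kappa)}$, and Lemma 2.2 gives $L^2/\kappa$. ∎

For large datasets, let $\pi\propto\exp(-\sum_{i\le n}U_i)$. Assume that $\kappa I\preceq\nabla^2U_i\preceq(1+\chi)\kappa I$ for every $i$, with $\kappa>0$, and that the mode of $\pi$ is known and placed at the origin. Take Lebesgue measure for $\lambda$, and let the input be

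$$x_i(\theta)=-n\{U_i(\theta)-U_i(0)-\langle\nabla U_i(0),\theta\rangle\},$$

with $i$ uniform. Its mean is $\log\pi$ up to a constant.

Each $\pi_f$ with $f\in\mathcal K$ is $n\kappa$-strongly log-concave with mode zero. Integration by parts gives $\pi_f(|\theta|^2)\le d/(n\kappa)$. Every $z\in\mathcal D$ satisfies $|\nabla z|\le n\kappa\chi|\theta|$ and $|z|\le n\kappa\chi|\theta|^2/2$. It follows that $V\le d\chi^2$ and $W\le d\chi$. An exact independent posterior draw thus requires access to at most $37d(\chi+\chi^2)$ observations on average, whatever the value of $n$.

## 4. Discussion

### 4.1. Scope of the results

Theorem 2.1 determines the minimum cost up to universal constants and an enlargement of the class. It determines the cost to first order, without enlargement, when $V=o(W)$. We have not identified the cost of every individual class when $V$ dominates, and the example after Theorem 2.1 shows that a finer quantity is needed there. The leading constant in that regime is also left open.

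Our unit of cost is one random function, such as one observation or one simulation, which can then be evaluated anywhere. The bounds do not apply if an estimate can be evaluated at only one point of a large space. Lemma 2.6 and Theorem 3.1(ii) control the remaining computation under their stated assumptions. We make no such claim for the samplers of Section 3.3.

### 4.2. The price of exactness

The two quantities in (1.1) play different roles. The left side of (2.5) equals $\mathbb E\,\mathrm{KL}(\pi_\ell\|\pi_a)$. By Pinsker's inequality, the plug-in sampler with $M$ inputs therefore has total variation error at most $\sqrt{V/(4M)}$. Any fixed accuracy can be reached at a cost that depends on $V$ alone.

The width arises only from the demand for exactness. In Theorem 3.3, for instance, a fixed accuracy costs a number of estimates independent of the dimension, while an exact draw costs order $\sqrt d$. The mechanism is the one found by Jacob and Thiery (2015): an exact algorithm must allow for inputs that it has not yet seen and that would make its output less likely. In their setting such inputs can be arbitrarily damaging, and no algorithm exists. When the damage is limited, its average size $W$ is a lower bound on the cost, and $O(V+\sqrt{VW})$ further estimates are enough.
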